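# A Short Proof of Universal Consistency for Isotonic Bernstein Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic Bernstein calibration turns the scores of several classifiers into one probability by a least-squares polynomial fit with ordered coefficients. Wang and Liu proved that, for two classifiers, this estimator is strongly and weakly universally consistent if the degree $K$ and the training size $n$ satisfy $K\uparrow\infty$ and $K^2/n\to0$. Their proof rests on Vapnik-Chervonenkis theory. We give a short, self-contained proof. Every feasible polynomial is a convex combination of feasible polynomials with coefficients 0 or 1. Expanding the squared loss then leaves finitely many sample means, and Hoeffding's inequality finishes the argument. No covering argument or symmetrization is needed. The same proof weakens the condition $K^2/n\to0$ to $K/n\to0$.

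## 1 Introduction

A classifier's score may rank samples well and still be a poor estimate of a probability. *Probability calibration* corrects this by learning a map from scores to probabilities. When several classifiers are combined, the map is multivariate, and it is natural to ask that raising one score never lowers the output.

Wang and Liu [2020] meet this requirement with BernPolyFusion, which fits a multivariate Bernstein polynomial with ordered coefficients. It builds on the univariate regression of Wang and Ghosh [2012]. Their main result, Theorem 4, says that the $L_2$ error of the fit tends to zero almost surely and in expectation. This holds for every distribution of the scores and every continuous, coordinate-wise non-decreasing calibrating function.

The difficulty is that the fit is selected from an infinite family, so the empirical risk must be controlled at infinitely many functions at once. The usual remedy approximates the family by a finite cover and bounds the size of the cover. Here no such approximation is necessary. The family is a polytope and the risk is quadratic, so pairs of vertices control the whole family.

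This paper makes two contributions. First, it proves the theorem of Wang and Liu from elementary probability, without using any of their lemmas. Even the approximation theorem and the scalar tail bound are proved in a few lines each. Second, it obtains the same conclusions for degrees $K=o(n)$, rather than $K=o(\sqrt n)$, together with a finite-sample bound.

Throughout, boldface marks vectors and arrays, $\mathbb P$ and $\mathbb E$ stand for probability and expectation, $\mathbb I\{\cdot\}$ is an indicator, and $\triangleq$ introduces a definition. *Isotonic* means non-decreasing in each coordinate.

## 2 Problem Formulation

Let $\mathbf S\in[0,1]^M$ collect the scores of $M$ classifiers, and let $Y\in\{0,1\}$ be the label. The distribution $\mu$ of $\mathbf S$ is arbitrary. The calibrating function

$$f(\mathbf s)\triangleq\mathbb P[Y=1\mid\mathbf S=\mathbf s]$$

is assumed to lie in the set $\mathcal F$ of continuous isotonic functions from $[0,1]^M$ to $[0,1]$. The training pairs $(\mathbf S_1,Y_1),(\mathbf S_2,Y_2),\dots$ are independent copies of $(\mathbf S,Y)$.

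For a measurable $g:[0,1]^M\to[0,1]$, the risk and the empirical risk are

$$R(g)\triangleq\mathbb E\big[(g(\mathbf S)-Y)^2\big],\qquad R_n(g)\triangleq\frac1n\sum_{i=1}^n\big(g(\mathbf S_i)-Y_i\big)^2 .$$

Write $\|h\|_\mu^2\triangleq\int h^2\,\mathrm d\mu$. Since $\mathbb E[f(\mathbf S)-Y\mid\mathbf S]=0$, expanding the square gives

$$R(g)-R(f)=\|g-f\|_\mu^2 .\tag{1}$$

## 3 Related Work

### 3.1 Covering Arguments

The only published proof of the theorem that we know is the original one. For $M=2$, Wang and Liu [2020] bound the Vapnik-Chervonenkis (VC) dimension of the subgraphs of their degree-$K$ family $\mathcal F_K$ by $(K+1)^2+1$. They deduce

$$\mathbb P\Big[\sup_{g\in\mathcal F_K}|R_n(g)-R(g)|>\epsilon\Big]\le24\Big(\frac{48e}{\epsilon}\Big)^{2(K+1)^2+2}e^{-n\epsilon^2/128},\tag{2}$$

referring to Wang *et al.* [2019] for the deduction. The textbook derivation of such a bound uses symmetrization, random covers, Sauer's lemma and a packing bound for VC classes [Györfi *et al.*, 2002, Chapter 9].

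A lighter general method covers the family in the sup-norm [Cucker and Smale, 2002]. It still requires a net for each accuracy, a bound on the size of that net, and a transfer of both risks from the net to the full family.

### 3.2 Convex Aggregation

Least squares over the convex hull of finitely many functions is called convex aggregation [Juditsky and Nemirovski, 2000]. Lecué [2013] proves optimal risk bounds for it. Combined with Theorems 1 and 2 below, his Theorem A would also give our Theorem 3. However, its proof depends on Talagrand's concentration inequality, symmetrization and the contraction principle.

From this literature we borrow only one elementary device: a quadratic form on the simplex is bounded by the largest absolute entry of its matrix [Nemirovski, 2000; Greenshtein and Ritov, 2004]. Our other ingredients are also classical. Isotonic arrays with entries in $[0,1]$ form an *order polytope*, whose vertices are the isotonic 0-1 arrays [Stanley, 1986]. Counts of monotone 0-1 labelings have been used to bound net sizes in isotonic regression [Gamarnik and Gaudio, 2019]. Our contribution is the observation that these facts, put together, replace all the empirical process theory behind Eq. (2).

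## 4 Methodology

We take $M=2$ and a common degree $K\ge1$, which is the setting of Wang and Liu's theorem. The general case is treated at the end of Subsection 4.2. For $\mathbf k\in\{0,\dots,K\}^2$, let

$$b_{\mathbf k}(\mathbf s)\triangleq\prod_{m=1}^2\binom K{k_m}s_m^{k_m}(1-s_m)^{K-k_m}.$$

This is the probability that two independent binomial variables with parameters $(K,s_1)$ and $(K,s_2)$ take the value $\mathbf k$. In particular, $b_{\mathbf k}\ge0$ and $\sum_{\mathbf k}b_{\mathbf k}=1$. The BernPolyFusion estimator is

$$\hat f_n\in\arg\min_{g\in\mathcal F_K}R_n(g),\qquad
\mathcal F_K\triangleq\Big\{\sum_{\mathbf k}\beta_{\mathbf k}b_{\mathbf k}:\ \boldsymbol\beta\text{ is isotonic},\ 0\le\beta_{\mathbf k}\le1\Big\}.\tag{3}$$

These constraints are equivalent to Eq. (10)-(12) of Wang and Liu [2020]. A minimizer exists by compactness, and ties may be broken in any measurable way. All members of $\mathcal F_K$ take values in $[0,1]$.

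Let $\mathcal V_K\subset\mathcal F_K$ consist of the polynomials whose coefficients are all 0 or 1.

**Theorem 1.** *Every member of $\mathcal F_K$ is a convex combination of members of $\mathcal V_K$, and $|\mathcal V_K|\le4^{K+1}$.*

*Proof.* For any feasible $\boldsymbol\beta$,

$$\sum_{\mathbf k}\beta_{\mathbf k}b_{\mathbf k}=\int_0^1\sum_{\mathbf k}\mathbb I\{\beta_{\mathbf k}>t\}\,b_{\mathbf k}\,\mathrm dt .$$

The integrand is a step function of $t$ with values in $\mathcal V_K$, which proves the first claim.

An isotonic 0-1 array is determined by its row sums $0\le r_0\le\dots\le r_K\le K+1$. As $r_j+j$ is strictly increasing, these sums are determined by the subset $\{r_j+j:0\le j\le K\}$ of $\{0,\dots,2K+1\}$. There are at most $2^{2K+2}$ such subsets. □

### 4.1 Universal Flexibility

We need just one good approximant of each degree. The argument is that of Bernstein [1912], and the approximant is the one Wang and Liu use.

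**Theorem 2.** *For $f\in\mathcal F$, the polynomial $f_K\triangleq\sum_{\mathbf k}f(\mathbf k/K)\,b_{\mathbf k}$ belongs to $\mathcal F_K$, and $f_K\to f$ uniformly as $K\to\infty$.*

*Proof.* The coefficients are isotonic and lie in $[0,1]$, so $f_K\in\mathcal F_K$. Given $\epsilon>0$, choose $\delta>0$ such that $|f(\mathbf s')-f(\mathbf s)|\le\epsilon$ whenever $\|\mathbf s'-\mathbf s\|_2\le\delta$. Let $\mathbf Z$ be the binomial pair described above. Then $f_K(\mathbf s)=\mathbb E[f(\mathbf Z/K)]$ and $\mathbb E\|\mathbf Z/K-\mathbf s\|_2^2\le1/(2K)$. By Chebyshev's inequality, for every $\mathbf s$,

$$|f_K(\mathbf s)-f(\mathbf s)|\le\epsilon+\mathbb P\big[\|\mathbf Z/K-\mathbf s\|_2>\delta\big]\le\epsilon+\frac1{2K\delta^2}.\qquad\square$$

### 4.2 Consistency

The only exponential bound we use concerns a single sample mean [Hoeffding, 1963]. We include its standard proof.

**Lemma 1.** *If $\xi_1,\dots,\xi_n$ are independent copies of a random variable $\xi\in[0,1]$, then for every $\epsilon>0$,*

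$$\mathbb P\Big[\Big|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big|>\epsilon\Big]\le2e^{-2n\epsilon^2}.$$

*Proof.* Let $\psi(t)\triangleq\log\mathbb E[e^{t(\xi-\mathbb E\xi)}]$, so that $\psi(0)=\psi'(0)=0$. The derivative $\psi''(t)$ is the variance of $\xi$ under its law reweighted in proportion to $e^{t\xi}$, and a law on $[0,1]$ has variance at most $1/4$. Hence $\psi(t)\le t^2/8$ for all real $t$. Markov's inequality bounds each tail by $e^{n(t^2/8-t\epsilon)}$ for $t>0$. Take $t=4\epsilon$. □

The next result contains Theorem 4 of Wang and Liu [2020], because $K^2/n\to0$ implies $K/n\to0$.

**Theorem 3.** *Let $\hat f_n$ be given by Eq. (3), with degrees $K=K(n)$ such that*

$$K\to\infty,\qquad K/n\to0\qquad(n\to\infty).$$

*Then, for every distribution $\mu$ and every $f\in\mathcal F$,*

*(I) $\|\hat f_n-f\|_\mu^2\to0$ almost surely;*

*(II) $\mathbb E\|\hat f_n-f\|_\mu^2\to0$.*

*Proof.* (I) STRONG CONSISTENCY. For $u,v\in\mathcal V_K$, put

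$$D_{uv}\triangleq\frac1n\sum_{i=1}^n\big(u(\mathbf S_i)-Y_i\big)\big(v(\mathbf S_i)-Y_i\big)-\mathbb E\big[(u(\mathbf S)-Y)(v(\mathbf S)-Y)\big],$$

and let $\Delta_n\triangleq\max_{u,v}|D_{uv}|$. By Theorem 1, any $g\in\mathcal F_K$ equals $\sum_u\lambda_uu$ with $\lambda_u\ge0$ and $\sum_u\lambda_u=1$. Then $g(\mathbf s)-y=\sum_u\lambda_u(u(\mathbf s)-y)$ for all $\mathbf s$ and $y$. Squaring this identity gives

$$|R_n(g)-R(g)|=\Big|\sum_{u,v}\lambda_u\lambda_vD_{uv}\Big|\le\Delta_n\qquad\text{for all }g\in\mathcal F_K.\tag{4}$$

Since $\hat f_n$ minimizes $R_n$ over $\mathcal F_K$, which contains $f_K$,

$$R(\hat f_n)\le R_n(\hat f_n)+\Delta_n\le R_n(f_K)+\Delta_n\le R(f_K)+2\Delta_n .$$

Subtracting $R(f)$ and using Eq. (1), we get

$$\|\hat f_n-f\|_\mu^2\le\|f_K-f\|_\mu^2+2\Delta_n .\tag{5}$$

The first term on the right tends to zero by Theorem 2. For the second, note that $(u(\mathbf S)-Y)(v(\mathbf S)-Y)\in[0,1]$, since both factors lie in $[0,1]$ if $Y=0$ and in $[-1,0]$ if $Y=1$. Lemma 1 and a union bound over the pairs $(u,v)$ give

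$$\mathbb P[\Delta_n>\epsilon]\le2\cdot16^{K+1}e^{-2n\epsilon^2}.\tag{6}$$

For each fixed $\epsilon>0$, the condition $K/n\to0$ makes this at most $2e^{-n\epsilon^2}$ for all large $n$, which is summable. By the Borel-Cantelli lemma, $\Delta_n\to0$ almost surely.

(II) WEAK CONSISTENCY. Since $0\le\|\hat f_n-f\|_\mu^2\le1$, this follows from (I) by bounded convergence. □

**Finite samples.** Eq. (5) and (6) hold for all $n$ and $K$. Thus, for $0<\delta<1$, with probability at least $1-\delta$,

$$\|\hat f_n-f\|_\mu^2\le\|f_K-f\|_\mu^2+\sqrt{\frac{2(K+1)\log16+2\log(2/\delta)}{n}} .$$

**More classifiers and unequal degrees.** For $M\ge2$ and degrees $K_1,\dots,K_M$, only two numbers in the proofs change. The variance bound in Theorem 2 becomes $\sum_m1/(4K_m)$. The count in Theorem 1, applied to each slice with $k_3,\dots,k_M$ fixed, gives at most $2^L$ isotonic 0-1 arrays, where

$$L\triangleq(K_1+K_2+2)\prod_{m=3}^M(K_m+1).$$

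So (I) and (II) hold whenever $\min_mK_m\to\infty$ and $L/n\to0$. For a common degree, the latter condition is $K^{M-1}/n\to0$.

## 5 Proof Comparison

The estimator is unchanged, so we compare proofs rather than run experiments. Table 1 lists what each argument requires.

| Step | Wang and Liu [2020] | This paper |
|---|---|---|
| Approximation | Bernstein's theorem; nestedness by degree elevation | Bernstein's theorem |
| Reduction to finitely many means | Imported VC deviation bound | Expanding a square, Eq. (4) |
| Size of the family | VC dimension of subgraphs | Counting 0-1 arrays |
| Weak consistency | Separate integration of the tail bound | Bounded convergence |
| Degree condition | $K\uparrow\infty$, $K^2/n\to0$ | $K\to\infty$, $K/n\to0$ |

Table 1: Ingredients of the two proofs.

The main saving is Eq. (4), which holds for every sample and every feasible polynomial. The finite set $\mathcal V_K$ depends on neither the data nor the accuracy $\epsilon$. Unlike in a sup-norm covering argument, there is no mesh to choose and no rounding error to carry through the risks.

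For the original theorem, even the row-sum count in Theorem 1 can be omitted. The trivial bound $|\mathcal V_K|\le2^{(K+1)^2}$ replaces $16^{K+1}$ by $4^{(K+1)^2}$ in Eq. (6), and this suffices when $K^2/n\to0$.

## 6 Conclusions

Strong and weak universal consistency of isotonic Bernstein calibration follow from thresholding the coefficients, expanding a square and applying Hoeffding's inequality. The proof allows any degree that tends to infinity more slowly than the training size. Eq. (4) and (6) use no property of the basis except that it is non-negative and sums to one, so they also apply to tensor-product B-splines with isotonic coefficients in $[0,1]$. We do not claim that $K/n\to0$ is necessary, and leave the exact admissible growth to future work.
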